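\documentclass[twoside,reqno]{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Nearly nonexpansive mappings in reflexive spaces]{Reflexivity Does Not Imply the Fixed Point Property for Nearly Nonexpansive Mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{47H10; 47H09; 46B10; 46B20; 47J26}
\keywords{Nearly nonexpansive mappings; fixed point property; reflexive space; normal structure; asymptotic regularity}

\begin{abstract}
Given any positive numbers $a_n$, we construct a reflexive Banach space with normal structure and a uniformly continuous, uniformly asymptotically regular self-mapping $T$ of a nonempty bounded closed convex set such that $\|T^nx-T^ny\|\le\|x-y\|+a_n$ for all $x,y,n$, and $T$ has no fixed point. The error $a_n$ can be replaced by $a_n\varphi(\|x-y\|)$, for any prescribed modulus of continuity with $\varphi(t)/t\to\infty$ as $t\to0$. Combined with the recent fixed point theorem for nonexpansive mappings in reflexive spaces, this gives an exact criterion: a null sequence $\{a_n\}$ guarantees fixed points of nearly nonexpansive mappings on all such sets in all reflexive spaces if and only if one of its terms is zero. The case of multiplicative errors, $\varphi(t)=t$, is not settled here.
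\end{abstract}

\maketitle

\section{Introduction}

In what follows $X$ is a real Banach space, $C$ is a nonempty bounded closed convex subset of $X$, and $Fix(T)$ is the set of fixed points of a mapping $T:C\to C$. We call $T$ nonexpansive when $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. We call it asymptotically nonexpansive when $\|T^nx-T^ny\|\le k_n\|x-y\|$ for all $x,y\in C$ and $n\geq1$, where $k_n\to1$. It is uniformly asymptotically regular when $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$.

Following Sahu \cite{sahu}, $T$ is nearly nonexpansive with respect to a null sequence $\{a_n\}\subset[0,\infty)$ when
\begin{equation}
\|T^nx-T^ny\|\le\|x-y\|+a_n,\quad\forall x,y\in C,\ n\ge1.\label{nearly}
\end{equation}
Since $C$ is bounded, every asymptotically nonexpansive mapping satisfies (\ref{nearly}) for some null sequence. Continuous mappings with this property are also called asymptotically nonexpansive in the intermediate sense \cite{bkr}. The errors in (\ref{nearly}) are uniform in both variables. In Kirk's wider class of mappings of asymptotically nonexpansive type \cite{kirk74} they may depend on $x$.

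Kirk \cite{kirk65} proved in 1965 that nonexpansive self-mappings of $C$ have fixed points when $X$ is reflexive and has normal structure. Alspach \cite{alspach} showed that weak compactness of $C$ alone is not enough. A 2026 preprint of OpenAI \cite{openai} removes normal structure from Kirk's theorem, so that reflexivity suffices.

For conditions on the iterates, the theory began with the theorem of Goebel and Kirk \cite{gk} on asymptotically nonexpansive mappings in uniformly convex spaces. Continuous nearly nonexpansive mappings are now known to have fixed points when $X$ is uniformly convex \cite{kirk74,sahu}, has uniform normal structure \cite{lisims}, or is nearly uniformly convex (see \cite{dl}). Wi\'snicki \cite{wis} proved that they have fixed points whenever every space finitely representable in $X$ has the fixed point property for nonexpansive mappings. Together with \cite{openai}, this covers all superreflexive spaces. Each of these hypotheses on $X$ involves some uniformity. It is an old question whether the fixed point theorems for nonexpansive mappings extend to the asymptotic classes without it; see \cite{wis,dl}.

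Approximation methods for these mappings rest on the same geometry. For hierarchical fixed point problems in Hilbert space, Karahan and \"Ozdemir \cite{ko} proposed a projection method whose basic case is
\begin{equation}
x_{n+1}=\alpha_nu+(1-\alpha_n)T^nx_n,\quad\forall n\ge1,\label{iter}
\end{equation}
where $T$ is demicontinuous and nearly nonexpansive and $Fix(T)\ne\emptyset$. Their theorem asserts strong convergence under the conditions
\begin{equation}
\begin{gathered}
\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\frac{a_n}{\alpha_n}\to0,\qquad\frac{|\alpha_n-\alpha_{n-1}|}{\alpha_n}\to0,\\
\frac{\|T^nx-T^{n-1}x\|}{\alpha_n}\to0,\quad\forall x\in C.
\end{gathered}\label{cond}
\end{equation}
Thus they assume a rate for $a_n$ and a rate of asymptotic regularity. The argument also needs two consequences of uniform convexity: the convexity of $Fix(T)$, and a lemma of Sahu which identifies certain asymptotic centers as fixed points. One may hope that sufficiently good rates could replace uniform convexity, since $T^n$ is then very close to being nonexpansive.

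We show that this hope fails. For every sequence of positive errors, however small, there is a reflexive space with normal structure in which a uniformly continuous and uniformly asymptotically regular mapping satisfies (\ref{nearly}) and has no fixed point (Theorem \ref{main}). The space depends on the sequence. This determines exactly which sequences $\{a_n\}$ give a fixed point theorem in reflexive spaces (Corollary \ref{iff}). On a larger domain the same mapping has precisely two fixed points, and (\ref{iter}) converges weakly to a point which is not fixed, although (\ref{cond}) holds (Corollary \ref{fail}).

The construction uses several known ideas. Replacing a function by the indicator of its subgraph comes from Alspach \cite{alspach}. Linearizing a metric space and returning to it by a barycenter map is the method of Lipschitz-free spaces \cite{godkal}. The use of the factorization theorem of \cite{dfjp} to obtain almost Lipschitz embeddings into reflexive spaces is due to Kalton \cite{kalton}; see also \cite{bl}. The final renorming is Zizler's \cite{zizler}. The main new ingredient is the mapping of Lemma \ref{model}. It acts on functions of infinitely many variables. Its iterates forget how the input depends on the first variables, and their outputs become almost independent of those variables. These two properties let us pass to a reflexive space while controlling all the iterates at once.

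\section{Preliminaries}

We collect three known results and then prove two lemmas about $L^1$. Weak convergence is denoted by $\rightharpoonup$. We use the theorems of Eberlein--\v{S}mulian and Krein freely. We also use the fact that a bounded sequence of continuous functions on a compact space converges weakly if it converges pointwise to a continuous function.

A space is uniformly convex in every direction (UCED) if $\|x_n-y_n\|\to0$ whenever $x_n,y_n$ are unit vectors, $\|x_n+y_n\|\to2$, and all the differences $x_n-y_n$ are multiples of one vector.

\begin{lemma}\label{uced}\cite{zizler,djs}
Let $(X,\|\cdot\|_0)$ be a Banach space and let $L:X\to\ell^2$ be an injective bounded linear operator. Then $(\|z\|_0^2+\|Lz\|^2)^{1/2}$ is an equivalent UCED norm on $X$. Every UCED space has normal structure.
\end{lemma}

\begin{lemma}\label{factor}\cite{dfjp}
Let $W$ be a relatively weakly compact subset of a Banach space $Y$. There is a reflexive Banach space $Z$, which is a linear subspace of $Y$ with continuous inclusion, whose closed unit ball contains $W$.
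\end{lemma}

The next theorem is needed only for the positive half of Corollary \ref{iff}.

\begin{theorem}\label{refl}\cite{openai,bruck}
Let $C$ be a nonempty bounded closed convex subset of a reflexive Banach space. The fixed point set of a nonexpansive self-mapping of $C$ is nonempty and is a nonexpansive retract of $C$.
\end{theorem}

Give $\Omega=[0,1]^{\mathbb N}$ the product Lebesgue measure, write $\omega=(\omega_1,\omega_2,\dots)$, and put
\[
K=\{g\in L^1(\Omega):0\le g\le1\},\qquad\cov(g,w)=\int gw-\int g\int w .
\]
The set $K$ is convex and weakly compact, and has diameter $1$. Let $E_m$ be the operator which integrates out $\omega_1,\dots,\omega_m$, with $E_0=I$. Then $E_mf\to\int f$ in $L^1$ for every $f\in L^1$, because this holds for functions of finitely many variables. Define also
\[
(Bf)(\omega)=\int_0^1f(\tau,\omega_1,\omega_2,\dots)\,d\tau,\qquad A=\tfrac12(B+B^2).
\]
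The operators $E_m$, $B$ and $A$ have norm one on $L^1$, preserve integrals, fix constants, and map $K$ into $K$. From $E_mB=BE_{m+1}$ we get
\begin{equation}
\max\{\|E_mBf\|_1,\|E_mAf\|_1\}\le\|E_{m+1}f\|_1\le\|E_mf\|_1.\label{shift}
\end{equation}
For $N\ge1$ the function $U_N=(\max_{i\le N}\omega_i)^N$ is uniformly distributed on $[0,1]$. We define a nonlinear mapping $J_N:K\to K$ by
\[
J_Ng=\one_{\{U_N\le E_Ng\}}.
\]

\begin{lemma}\label{coin}
Let $g,g'\in K$ and $h=J_Ng$. Then
\begin{enumerate}
\item[(a)] $E_Nh=E_Ng$, $J_Nh=h$, and $\|J_Ng-J_Ng'\|_1=\|E_N(g-g')\|_1$;
\item[(b)] $\|E_m(J_Ng-J_Ng')\|_1\le\|E_m(g-g')\|_1$ for all $m\ge0$;
\item[(c)] $\|h-E_mh\|_1\le2m/N$ and $\|h-J_mh\|_1\le4m/N$ for $1\le m\le N$;
\item[(d)] $\|Bh-h\|_1\le\|BE_Ng-E_Ng\|_1+2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by integrating in $\omega_1,\dots,\omega_N$ first. In (b), equality holds for $m\ge N$. For $m<N$ the left side is at most $\|E_N(g-g')\|_1\le\|E_m(g-g')\|_1$.

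For (c), replace $\omega_1,\dots,\omega_m$ by independent copies. This does not change $E_Ng$. It changes $U_N$ only if the largest of the $N+m$ variables involved is one of the $2m$ exchanged ones, which has probability $2m/(N+m)$. The first estimate follows. The functions $h$ and $J_mh$ are indicators with the same conditional expectation $q=E_mh$. Hence each is at distance $2\int q(1-q)$ from $q$, and the second estimate follows from the first.

For (d), put $p=E_Ng$ and $U'=U_N(\tau,\omega_1,\dots,\omega_{N-1})$. Then $Bh=\int_0^1\one_{\{U'\le Bp\}}\,d\tau$. The variable $U'$ is uniform. It is independent of the pair $(p,Bp)$, which depends only on $\omega_N,\omega_{N+1},\dots$. Thus $\one_{\{U'\le Bp\}}$ and $\one_{\{U'\le p\}}$ differ with probability $\|Bp-p\|_1$. Finally, $U'\ne U_N$ with probability $2/(N+1)$.
\end{proof}

\begin{lemma}\label{model}
There is a mapping $S:K\to K$ such that
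\begin{enumerate}
\item[(a)] $\int Sg=\int g$ and $\|S^ng-S^ng'\|_1\le\|E_n(g-g')\|_1$ for all $g,g'\in K$, $n\ge1$;
\item[(b)] $\sup_{g\in K}\|S^{n+1}g-S^ng\|_1\to0$;
\item[(c)] $\sup_{g\in K}|\cov(S^ng,w)|\to0$ for every $w\in L^\infty$;
\item[(d)] the fixed points of $S$ are exactly the constants $0$ and $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Starting from $r_1=1$ and $N_0=1$, define
\[
s_j=\frac{r_j}{(j+1)^2},\qquad r_{j+1}=s_j^6,\qquad N_j=\frac{N_{j-1}}{s_j},\qquad j\ge1.
\]
The numbers $1/r_j$, $1/s_j$ and $N_j$ are integers, and $s_j\le1/4$. Put
\begin{equation}
Sg=\sum_{i=1}^\infty(r_i-r_{i+1})\,J_{N_i}Ag.\label{defS}
\end{equation}
The coefficients are positive and add up to $1$. So $S$ maps $K$ into $K$, preserves integrals, and fixes $0$ and $1$. By Lemma \ref{coin}(b) and (\ref{shift}),
\begin{equation}
\|E_m(Sg-Sg')\|_1\le\|E_{m+1}(g-g')\|_1,\quad\forall m\ge0.\label{forget}
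\end{equation}
Iterating this proves (a). In particular, $S$ is nonexpansive.

Now fix $j$, and write $s=s_j$, $N=N_j$, $k=s^{-4}$ and $l=j/r_j$. Take any $g\in K$ and set $u=S^kg$ and $h=J_Nu$. We claim that
\begin{equation}
\|Sh-h\|_1\le14s,\qquad\|S^{k+l}g-h\|_1\le15/j.\label{claim}
\end{equation}

For $i\le j$ we have $E_NJ_{N_i}=E_N$ on $K$. Hence $\|E_N(Sf-Af)\|_1\le r_{j+1}$ for every $f\in K$. Induction and (\ref{shift}) give
\[
\|E_N(u-A^kg)\|_1\le kr_{j+1}=s^2.
\]
Expanding $A^k=2^{-k}B^k(I+B)^k$, we also have
\[
\|(B-I)A^k\|\le2^{-k}\sum_{i=0}^{k+1}\left|\binom ki-\binom k{i-1}\right|=2^{1-k}\binom k{\lfloor k/2\rfloor}\le\frac2{\sqrt k}=2s^2.
\]
The operator $(B-I)A^k$ annihilates constants and $\|g-\frac12\|_1\le\frac12$, so $\|(B-I)A^kg\|_1\le s^2$. Since $\|E_N(B-I)f\|_1\le2\|E_Nf\|_1$, it follows that $\|E_N(B-I)u\|_1\le3s^2$.

With $p=E_Nu$ and $p'=E_{N+1}u$, the last estimate reads $\|Bp'-p\|_1\le3s^2$. The function $p'$ is a conditional expectation of $p$. It has the same distribution as $Bp'$, because it does not depend on $\omega_1$. Therefore
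\[
\int(p-p')^2=\int p^2-\int(Bp')^2\le6s^2,
\]
and so $\|Bp-p\|_1\le\sqrt6\,s+3s^2\le4s$. As $1/N\le s$, Lemma \ref{coin}(d) gives $\|Bh-h\|_1\le6s$, whence $\|Ah-h\|_1\le9s$. By Lemma \ref{coin}(a) and (c), $\|J_{N_i}h-h\|_1\le4s$ for all $i\le j$. Consequently
\[
\|Sh-h\|_1\le\|Ah-h\|_1+4s+r_{j+1}\le14s,
\]
which is the first half of (\ref{claim}).

Suppose that $f,f'\in K$ and $E_Nf=E_Nf'$. Then $E_NSf=E_NSf'$ by (\ref{forget}). Moreover, the terms of (\ref{defS}) with $i\ge j$ agree for $f$ and $f'$, so that $\|Sf-Sf'\|_1\le(1-r_j)\|f-f'\|_1$. We apply this $l$ times, starting with the pair $u,h$, and obtain
\[
\|S^lu-h\|_1\le(1-r_j)^l+l\,\|Sh-h\|_1\le\exp(-j)+\frac{14j}{(j+1)^2}\le\frac{15}j.
\]
Thus (\ref{claim}) holds.

The sets $S^n(K)$ decrease with $n$. So, for $n\ge k+l$, every $v\in S^n(K)$ is within $15/j$ of an indicator $h\in J_{N_j}(K)$ with $\|Sh-h\|_1\le14s_j$. By nonexpansiveness and Lemma \ref{coin}(c),
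\[
\|Sv-v\|_1\le\frac{30}j+14s_j,\qquad\|v-E_mv\|_1\le\frac{30}j+\frac{2m}{N_j}\quad(m\le N_j).
\]
Since $j$ is arbitrary, (b) follows, and so does
\begin{equation}
\lim_{n\to\infty}\ \sup_{v\in S^n(K)}\|v-E_mv\|_1=0,\quad\forall m\geq1.\label{deep}
\end{equation}
For $v\in K$ and $w\in L^\infty$ we have
\[
|\cov(v,w)|\le\|w\|_\infty\|v-E_mv\|_1+\Big\|E_mw-\int w\Big\|_1 .
\]
Taking $m$ large and then using (\ref{deep}) proves (c). By (c), a fixed point of $S$ is constant. By (\ref{claim}) it is also an $L^1$ limit of indicators, so it equals $0$ or $1$.
\end{proof}

\section{Main result}

\begin{theorem}\label{main}
Let $\{a_n\}$ be a sequence of positive numbers. Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with
\[
\varphi(0)=0\quad\text{and}\quad\lim_{t\to0^+}\varphi(t)/t=\infty .
\]
Then there exist a separable reflexive UCED space $X$, nonempty bounded closed convex sets $C_0\subset C\subset X$, and a mapping $T:C\to C$ with $T(C_0)\subset C_0$, such that
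\begin{enumerate}
\item[(i)] $\|T^nx-T^ny\|\le\|x-y\|+a_n\varphi(\|x-y\|)$ for all $x,y\in C$ and $n\ge1$;
\item[(ii)] $T$ is uniformly asymptotically regular on $C$;
\item[(iii)] $\|T^nx-T^ny\|\to0$ for all $x,y\in C_0$;
\item[(iv)] $T$ has exactly two fixed points in $C$, and none in $C_0$.
\end{enumerate}
In particular, $X$ has normal structure and $T$ is uniformly continuous.
\end{theorem}

\begin{proof}
The number $c=\inf_{0<t\le1}\varphi(t)/t$ is positive. Replacing $\varphi$ by $\min\{1,\varphi/c\}$ and $a_n$ by $ca_n$, we may assume that $t\le\varphi(t)\le1$ on $[0,1]$. The function $\chi(t)=\sqrt{t\varphi(t)}$ then satisfies $t\le\chi(t)\le\varphi(t)$ on $[0,1]$, and
\begin{equation}
t/\chi(t)\to0,\qquad\chi(t)/\varphi(t)\to0\qquad\text{as }t\to0^+.\label{chi}
\end{equation}
Fix numbers $1=\varepsilon_0\ge\varepsilon_1\ge\dots>0$ with $3\varepsilon_n\le a_n$ for $n\geq1$. The proof has five steps.

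\textbf{Step 1.} We embed $K$ into a space of continuous functions. Let $D$ be the closed unit ball of $L^\infty(\Omega)$ with its weak$^*$ topology, which is compact and metrizable. The sets $D_n=\{w\in D:E_nw=w\}$, $n\ge0$, are closed and decreasing. Their intersection $D_\infty$ consists of the constants in $[-1,1]$. For $0\le t\le1$ put
\[
\eta_n(t)=\frac{\varepsilon_n\chi(t)}4,\qquad\theta_n(t)=\frac t{t+2\eta_n(t)}\quad(t>0),\qquad\theta_n(0)=0.
\]
By (\ref{chi}), $\theta_n$ is continuous. Define a subset of $D\times[0,1]^2$ by
\[
\Gamma=\big(D_\infty\times[0,1]^2\big)\cup\bigcup_{n\ge0}\big\{(w,\eta_n(t),\theta_n(t)):w\in D_n,\ 0\le t\le1\big\}.
\]
Each set in this union is compact. A limit of points taken from sets with $n\to\infty$ has its first coordinate in $D_\infty$. Hence $\Gamma$ is compact and metrizable. Let $Y$ be the space of continuous real functions on $\Gamma$, with the supremum norm $\|\cdot\|_Y$.

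Write $\psi_\eta(\xi)=\sgn(\xi)\max\{|\xi|-\eta,0\}$, and define $\Delta:K\to Y$ by
\[
(\Delta g)(w,\eta,\theta)=\theta\Big[\int g\int w+\psi_\eta\big(\cov(g,w)\big)\Big].
\]
Since $|\psi_\eta(\xi)-\xi|\le\eta$, we have
\begin{equation}
\Big|(\Delta g)(w,\eta,\theta)-\theta\int gw\Big|\le\theta\eta.\label{approx}
\end{equation}
The difference quotients of $\psi_\eta$ lie in $[0,1]$. So for $g,g'\in K$ and $(w,\eta,\theta)\in\Gamma$ there is $\kappa\in[0,1]$ with
\[
(\Delta g-\Delta g')(w,\eta,\theta)=\theta\int(g-g')\Big(\kappa w+(1-\kappa)\int w\Big).
\]
It follows that $\|\Delta g-\Delta g'\|_Y\le\|g-g'\|_1$.

Let $C$ be the closed convex hull of $\Delta(K)$ in $Y$. It contains $\Delta0=0$ and has diameter at most $1$. If $g_i\rightharpoonup g$ in $K$, then $\Delta g_i\to\Delta g$ pointwise, and hence weakly. Thus $\Delta(K)$ and $C$ are weakly compact in $Y$. We put
\[
e=\Delta1,\qquad\ell(z)=z(1,0,1)\quad(z\in Y).
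\]
Then $e(w,\eta,\theta)=\theta\int w$ and $\ell(\Delta g)=\int g$.

\textbf{Step 2.} We define $T$ and estimate its iterates in $Y$. Consider finite convex combinations $x=\sum\lambda_i\Delta g_i$ and $y=\sum\lambda_i'\Delta g_i'$, and put $g=\sum\lambda_ig_i$ and $g'=\sum\lambda_i'g_i'$. Suppose that $\|x-y\|_Y\le t$, where $0<t\le1$. For $w\in D_n$, evaluation at $(w,\eta_n(t),\theta_n(t))$ and (\ref{approx}) give
\[
\int(g-g')w\le\frac t{\theta_n(t)}+2\eta_n(t)=t+\varepsilon_n\chi(t).
\]
For $w=\sgn E_n(g-g')$ the left side equals $\|E_n(g-g')\|_1$. Taking $n=0$ and letting $t\to0$, we see that $x=y$ implies $g=g'$. The same estimate shows that $x\mapsto g$ is uniformly continuous. It therefore extends to a mapping $b:C\to K$ with $b(\Delta g)=g$, $\int b(x)=\ell(x)$, and
\[
\|E_n(b(x)-b(y))\|_1\le t+\varepsilon_n\chi(t),\qquad t=\|x-y\|_Y,
\]
for all $x,y\in C$ and $n\ge0$.

With $S$ from Lemma \ref{model}, define
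\[
T=\Delta\circ S\circ b:C\to C.
\]
Then $T^n=\Delta\circ S^n\circ b$ for $n\ge1$, and $\ell(Tx)=\ell(x)$. By Lemma \ref{model}(a),
\begin{equation}
\|T^nx-T^ny\|_Y\le\|E_n(b(x)-b(y))\|_1\le t+\varepsilon_n\chi(t),\qquad t=\|x-y\|_Y.\label{inY}
\end{equation}
We need one more property: for every $\gamma\in\Gamma$ there is an integer $n(\gamma)\ge1$ such that
\begin{equation}
(T^nx)(\gamma)=\ell(x)e(\gamma),\quad\forall x\in C,\ n\ge n(\gamma).\label{flat}
\end{equation}
Let $\gamma=(w,\eta,\theta)$. If $w$ is constant or $\theta=0$, then (\ref{flat}) holds with $n(\gamma)=1$. Otherwise $\eta>0$, by the definition of $\Gamma$. In that case Lemma \ref{model}(c) shows that $\psi_\eta(\cov(S^ng,w))=0$ for all $g\in K$ once $n$ is large enough. This proves (\ref{flat}).

\textbf{Step 3.} We show that the set
\[
W=C\cup\left\{\frac{T^nx-T^ny}{t+\varepsilon_n\varphi(t)}:\ n\ge1,\ x,y\in C,\ t=\|x-y\|_Y>0\right\}
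\]
is relatively weakly compact in $Y$. By (\ref{inY}), $W$ lies in the unit ball. Since $C$ is weakly compact, it suffices to consider a sequence
\[
z_i=\frac{T^{n_i}x_i-T^{n_i}y_i}{t_i+\varepsilon_{n_i}\varphi(t_i)},\qquad t_i=\|x_i-y_i\|_Y>0.
\]
After passing to a subsequence, we are in one of three cases.

If $n_i$ is constant and $t_i\to t>0$, then the weak compactness of $C-C$ gives a weakly convergent subsequence.

If $n_i=n$ is constant and $t_i\to0$, then (\ref{inY}) and (\ref{chi}) give
\[
\|z_i\|_Y\le\frac{2\chi(t_i)}{\varepsilon_n\varphi(t_i)}\to0.
\]

If $n_i\to\infty$, we may assume that $\ell(z_i)$ converges to a number $\sigma$. For each $\gamma$, (\ref{flat}) gives $z_i(\gamma)=\ell(z_i)e(\gamma)$ for all large $i$. Thus the bounded sequence $\{z_i\}$ converges pointwise to the continuous function $\sigma e$, and so $z_i\rightharpoonup\sigma e$.

\textbf{Step 4.} We construct $X$ and prove (i). Let $Z$ be the space which Lemma \ref{factor} associates with $W$. The formula $\|z\|_0=\max\{\|z\|_Z,\|z\|_Y\}$ defines an equivalent norm on $Z$, whose unit ball still contains $W$. Choose a dense sequence $\{\gamma_i\}_{i\ge1}$ in $\Gamma$, and put
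\[
f_i(z)=2^{-i-1}\varepsilon_{n(\gamma_i)}\big(z(\gamma_i)-\ell(z)e(\gamma_i)\big).
\]
These linear functionals satisfy $|f_i(z)|\le2^{-i}\varepsilon_{n(\gamma_i)}\|z\|_Y$. Let $X$ be the space $Z$ with the norm
\[
\|z\|=\Big(\|z\|_0^2+\ell(z)^2+\sum_{i=1}^\infty f_i(z)^2\Big)^{1/2}.
\]
The functionals $\ell,f_1,f_2,\dots$ separate points. By Lemma \ref{uced}, $X$ is a reflexive UCED space. It is separable, because in a reflexive space a separating set of functionals spans a dense subspace of the dual. The set $C$ is bounded in $X$ since $C\subset W$. It is closed in $X$ since the inclusion of $X$ in $Y$ is continuous.

Let $x,y\in C$, $t=\|x-y\|_Y$ and $z=T^nx-T^ny$. The definition of $W$ gives $\|z\|_0\le t+\varepsilon_n\varphi(t)$, and we have $\ell(z)=\ell(x-y)$. By (\ref{flat}), $f_i(z)=0$ whenever $n(\gamma_i)\le n$. For the remaining indices $\varepsilon_{n(\gamma_i)}\le\varepsilon_n$. Hence
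\[
\sum_{i=1}^\infty|f_i(z)|\le\varepsilon_n\|z\|_Y\le2\varepsilon_n\varphi(t).
\]
The triangle inequality in $\ell^2$ now yields
\begin{equation}
\|T^nx-T^ny\|\le\big(t^2+\ell(x-y)^2\big)^{1/2}+3\varepsilon_n\varphi(t),\qquad t=\|x-y\|_Y.\label{inX}
\end{equation}
As $t\le\|x-y\|_0$, the square root is at most $\|x-y\|$. Also $3\varepsilon_n\varphi(t)\le a_n\varphi(\|x-y\|)$. This proves (i).

\textbf{Step 5.} We verify (ii)--(iv) for $C_0=\{x\in C:\ell(x)=\frac12\}$. This set is closed, convex and $T$-invariant, and it contains $e/2$. Since $|\ell(x-y)|\le\|x-y\|_Y$, (\ref{inX}) implies
\begin{equation}
\|Tx-Ty\|\le5\varphi(\|x-y\|_Y),\quad\forall x,y\in C.\label{upgrade}
\end{equation}
By Lemma \ref{model}(b),
\[
\sup_{x\in C}\|T^{n+1}x-T^nx\|_Y\le\sup_{g\in K}\|S^{n+1}g-S^ng\|_1\to0.
\]
Applying (\ref{upgrade}) to the pair $T^{n+1}x,T^nx$ gives (ii). If $x,y\in C_0$, then $b(x)-b(y)$ has integral zero, so $\|E_n(b(x)-b(y))\|_1\to0$. Now (iii) follows from (\ref{inY}) and (\ref{upgrade}).

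Finally, if $Tx=x$, then $b(x)=S(b(x))$ and $x=\Delta(b(x))$. By Lemma \ref{model}(d), $x=0$ or $x=e$. Both points are indeed fixed. Since $\ell(0)=0$ and $\ell(e)=1$, they are distinct and lie outside $C_0$. This proves (iv).
\end{proof}

\begin{remark}
The iterates can be made H\"older nonexpansive with any prescribed exponents $\lambda_n\in(0,1)$. Take $a_n=(1-\lambda_n)/2$, and let $\varphi(t)=t+t\log(1/t)$ on $(0,1]$ and $\varphi(t)=1$ for $t>1$. As $\varphi$ is concave, (i) is preserved when the norm is multiplied by a positive constant less than one. So we may assume that $C$ has diameter at most $1/3$. For $0<t\le1/3$ we have $t+a_n\varphi(t)\le t+(1-\lambda_n)t\log(1/t)\le t^{\lambda_n}$. Therefore
\[
\|T^nx-T^ny\|\le\|x-y\|^{\lambda_n},\quad\forall x,y\in C,\ n\ge1.
\]
\end{remark}

We can now say exactly which error sequences in (\ref{nearly}) give a fixed point theorem in reflexive spaces.

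\begin{corollary}\label{iff}
Let $\{a_n\}$ be a null sequence in $[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] In every reflexive Banach space, every self-mapping of a nonempty bounded closed convex set which is nearly nonexpansive with respect to $\{a_n\}$ has a fixed point.
\item[(ii)] The same holds for uniformly continuous, uniformly asymptotically regular mappings in separable reflexive UCED spaces.
\item[(iii)] $a_N=0$ for some $N\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (i) implies (ii). If (iii) fails, apply Theorem \ref{main} with $\varphi(t)=\min\{1,\sqrt t\}$. The restriction of $T$ to $C_0$ shows that (ii) fails.

Assume (iii), and let $T:C\to C$ be as in (i). Then $T^N$ is nonexpansive. By Theorem \ref{refl}, $F=Fix(T^N)$ is nonempty and there is a nonexpansive retraction $R:C\to F$. We have $T(F)\subset F$. For $x,y\in F$ and every $k\ge1$,
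\[
\|Tx-Ty\|=\|T^{kN+1}x-T^{kN+1}y\|\le\|x-y\|+a_{kN+1}.
\]
Letting $k\to\infty$ shows that $T$ is nonexpansive on $F$. By Theorem \ref{refl} again, $T\circ R$ has a fixed point $x$. It lies in $F$, so $Tx=TRx=x$.
\end{proof}

The second consequence concerns the iteration (\ref{iter}) when fixed points do exist.

\begin{corollary}\label{fail}
Let $\{a_n\}$ be a null sequence of positive numbers. Take $X$, $C_0$, $C$ and $T$ as constructed in Theorem \ref{main} for $\varphi(t)=\min\{1,\sqrt t\}$. Then $T$ is nearly nonexpansive with respect to $\{a_n\}$, and $Fix(T)$ is nonempty and not convex. There are sequences $\{\alpha_n\}\subset(0,1]$ satisfying (\ref{cond}). For each of them, each $u\in C_0$ and each $x_1\in C$, the sequence (\ref{iter}) converges weakly to a point outside $Fix(T)$ and has no norm convergent subsequence.
\end{corollary}

\begin{proof}
The statements about $T$ follow from (i) and (iv) of Theorem \ref{main}. The numbers $d_k=a_k+\sup_{x\in C}\|T^kx-T^{k-1}x\|$ are positive and tend to zero. Put
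\[
\alpha_n=\min\Big\{1,\ \sup_{k\ge1}\sqrt{d_k}\,\min\{1,k/n\}\Big\}.
\]
Then $\{\alpha_n\}$ is nonincreasing with limit zero, $\{n\alpha_n\}$ is nondecreasing, and $\alpha_n\ge\sqrt{d_n}$ for large $n$. These facts give (\ref{cond}).

Now let $\{\alpha_n\}$ be any sequence in $(0,1]$ satisfying (\ref{cond}). We have
\[
\ell(x_{n+1})-\tfrac12=(1-\alpha_n)\big(\ell(x_n)-\tfrac12\big),
\]
so $\ell(x_n)\to\frac12$. Since $\|x_{n+1}-T^nx_n\|\to0$, (\ref{flat}) shows that $x_n(\gamma)\to e(\gamma)/2$ for every $\gamma\in\Gamma$. The evaluations separate the points of $X$, and $C$ is weakly compact in $X$. Hence $x_n\rightharpoonup e/2$, and $e/2\notin Fix(T)$. Uniform continuity and uniform asymptotic regularity give $\|x_n-Tx_n\|\to0$. A norm convergent subsequence would therefore make $e/2$ a fixed point, which is impossible.
\end{proof}

Our construction does not cover $\varphi(t)=t$. The assumption $\varphi(t)/t\to\infty$ is used for the continuity of $\theta_n$ at $0$ in Step 1, and in the second case of Step 3. This leaves the following question.

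\begin{remark}
We do not know whether every asymptotically nonexpansive self-mapping of a nonempty bounded closed convex subset of a reflexive Banach space has a fixed point. By Theorem \ref{main}, a positive answer would have to use the Lipschitz condition at arbitrarily small distances.
\end{remark}

\end{document}
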